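# Optimal heating over long times for a nonisothermal Cahn–Hilliard system with thermal memory: a sharp scaling law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a distributed heat source can hold a prescribed pattern for a long time in a Cahn–Hilliard system with source term and Green–Naghdi heat flux. The potential is of double obstacle or logarithmic type, and the dimension is two or three. The pattern is smooth, compatible with the boundary conditions and the potential, and not an isothermal equilibrium. The mass source is independent of time, and both the pattern and the initial datum have the stationary mass. If the heat source is bounded by $M\ge1$ and has weight $\nu\le1$ in the quadratic tracking functional, then the optimal cost per unit time on long horizons is comparable to
$$\max\{\nu^{2/5},\ \nu^{1/5}M^{-2/5},\ M^{-1}\}.$$
When this quantity is small, its order is attained by a feedback law with short periodic thermal shocks. We also prove that every nearly optimal state then has large temperature peaks and stays away, in time average, from all steady profiles, so that the turnpike property fails. For the double obstacle potential, such a state occupies a wrong pure phase on a positive fraction of space-time.

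## 1. Introduction

We work in a bounded, connected, smooth domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$. For a horizon $T>0$ we put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. The *state system* is
$$\partial_t\varphi-\Delta\mu+\gamma\varphi=f\quad\text{in }Q,\tag{1.1}$$
$$\mu=-\Delta\varphi+\xi+F'(\varphi)+a-b\,\partial_tw,\qquad \xi\in\partial h_\alpha(\varphi)\quad\text{in }Q,\tag{1.2}$$
$$\partial_{tt}w-\Delta(\kappa_1\partial_tw+\kappa_2w)+\lambda\partial_t\varphi=u\quad\text{in }Q,\tag{1.3}$$
$$\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=\partial_{\mathbf n}(\kappa_1\partial_tw+\kappa_2w)=0\quad\text{on }\Sigma,\tag{1.4}$$
$$\varphi(0)=\varphi_0,\quad w(0)=w_0,\quad\partial_tw(0)=w_1\quad\text{in }\Omega.\tag{1.5}$$
Here $h_0$ is the indicator function of $[-1,1]$, which gives the double obstacle potential. For $\alpha>0$ we take $h_\alpha=\alpha h$, where $h(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)$ on $[-1,1]$ and $h=+\infty$ elsewhere.

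Given a time-independent target $\varphi_Q$, the *cost per unit time* and the admissible set are
$$\mathcal J_T(u):=\frac1{2T}\int_Q\bigl(|\varphi-\varphi_Q|^2+\nu|u|^2\bigr),\qquad \mathcal U_{\rm ad}:=\{u\in L^2(Q):|u|\le M\text{ a.e.}\}.$$
Throughout, $\nu\in[0,1]$, $M\in[1,\infty]$, and $(\nu,M)\ne(0,\infty)$. We study, for large $T$, the problem

**(P$_T$)** Minimize $\mathcal J_T(u)$ over $u\in\mathcal U_{\rm ad}$, subject to (1.1)–(1.5).

In this model $\varphi$ is the order parameter, $\mu$ the chemical potential, $\partial_tw$ the temperature, and $w$ the thermal displacement. The heat flux $-\kappa_1\nabla\partial_tw-\kappa_2\nabla w$ is that of Green and Naghdi [11]. Colli, Gilardi, Signori and Sprekels proved well-posedness in [6]. They obtained optimal controls and first-order conditions on a fixed horizon in [7] and, for the planar double obstacle case, in [8]. Up to the factor $1/T$, our functional is a special case of theirs.

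Thermal memory makes long horizons special. A pattern $\varphi_Q$ is held at rest by a certain temperature $g/b$, with $g$ defined in (2.1) below. Starting from $w_0=0$, this temperature requires the heat source
$$u=-b^{-1}(\kappa_1+\kappa_2t)\,\Delta g.\tag{1.6}$$
For the Fourier law, $\kappa_2=0$, this control is steady and costs $O(\nu)$. For $\kappa_2>0$ it is unbounded unless the temperature is uniform. Thus bounded heating can keep only isothermal equilibria at rest forever. Can it nevertheless hold other patterns accurately on average, and at what price?

We show that it can, and we determine the price up to constant factors. Put
$$j:=\max\{\nu^{2/5},\ \nu^{1/5}M^{-2/5},\ M^{-1}\},$$
and define two time scales $L_*$ and $\tau_*$ by the following table.

| regime | $j$ | $L_*$ | $\tau_*$ |
|---|---|---|---|
| $M\le\nu^{-1/3}$ | $M^{-1}$ | $M$ | $1$ |
| $\nu^{-1/3}\le M\le\nu^{-1/2}$ | $\nu^{1/5}M^{-2/5}$ | $\nu^{-2/5}M^{-1/5}$ | $\nu^{-1/5}M^{-3/5}$ |
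| $\nu^{-1/2}\le M$ | $\nu^{2/5}$ | $\nu^{-3/10}$ | $\nu^{1/10}$ |

Our assumptions (A1)–(A4) say essentially that $f$ is stationary, that $\varphi_0$ and $\varphi_Q$ have the stationary mass, and that $\varphi_Q$ is a smooth compatible profile which is not an equilibrium. Under these assumptions, Theorem 4 states that
$$c\,j\le\inf_{\mathcal U_{\rm ad}}\mathcal J_T\le C\,j\qquad\text{whenever }T\ge CL_*,$$
with constants independent of $T$, $\nu$ and $M$. Theorem 5 describes all nearly optimal states when $j$ is small. Their variance in time is of order $j$, and their temperature differences reach at least order $1/j$. If $\alpha=0$, they occupy a wrong pure phase on a fraction of $Q$ of order $j$.

The exponents have a simple heuristic explanation. Hold the pattern for a time $L$, so that $w$ and $u$ grow to size $L$. Then bring $w$ back within a short time $\tau$. This takes a temperature of size $L/\tau$ and a source of size $L/\tau^2$. However violent this shock is, it produces an error of order at most $\tau$, because $|\varphi|\le1$: the reaction $\xi$ absorbs it. The cost per unit time is therefore
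$$\frac\tau L+\nu\Bigl(L^2+\frac L{\tau^3}\Bigr),\qquad\text{subject to } L+\frac L{\tau^2}\lesssim M,$$
and optimization gives the table. The main work is to show that no other strategy does better. In particular, one has to account for shocks that are localized in space or travel through $\Omega$.

Let us compare this with earlier work. Feedback stabilization of nonisothermal Cahn–Hilliard systems is studied in [4] for equilibria and in [2] for trajectories, in both cases without memory. For a nonconserved Green–Naghdi model, Colli and Manini [9] reach a prescribed phase distribution by a sliding mode control acting in the phase equation. Obstructions to controllability caused by thermal memory appear in [12]. For the turnpike property we refer to [17, 18, 19]. In particular, Pighin [16] proved that, for monotone semilinear heat equations controlled on the whole domain, steady controls are asymptotically optimal for every bounded target. Our control also acts everywhere, but the outcome is the opposite.

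Several ideas behind our result are classical. Periodic operation can outperform steady operation [10], and zero dynamics limit the accuracy of cheap control [1, 13]. The sawtooth optimization above resembles the one in Müller's work on microstructure [14]. Between shocks we use feedback by a smoothed observation, in the spirit of [3]. We are not aware of earlier long-horizon results for (1.1)–(1.5), or of an earlier occurrence of the above law.

Section 2 contains the assumptions and some estimates that are uniform in $T$. Section 3 proves the lower bound, and Section 4 constructs the feedback law. Section 5 combines the two.

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The spatial mean of $v$ is $\overline v$, and $Pv:=v-\overline v$, $H_0:=PH$. The operator $\mathcal N:H_0\to W\cap H_0$ is the inverse of $-\Delta$, and $\|v\|_*:=\|\nabla\mathcal Nv\|$ for $v\in H_0$. On $W\cap H_0$ the norm $\|\Delta v\|$ is equivalent to the $H^2$ norm, and hence controls $\|v\|_\infty$.

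## 2. General assumptions and the state system

The following hypotheses are in force from now on.

**(A1)** The constants $\gamma,a,b,\kappa_1,\kappa_2,\lambda$ are positive, $\alpha\in[0,1]$, and $F\in C^3(\mathbb R)$ has a Lipschitz derivative.

**(A2)** $f\in L^\infty(\Omega)$, $\varphi_0\in H^3(\Omega)\cap W$, $w_0\in W$ and $w_1\in V$. Moreover, $\|\varphi_0\|_\infty<1$ and $\|f\|_\infty/\gamma+|\overline{\varphi_0}|<1$.

**(A3)** $\varphi_Q\in C^4(\overline\Omega)$ and $\partial_{\mathbf n}\varphi_Q=\partial_{\mathbf n}\Delta\varphi_Q=0$. We have $\|\varphi_Q\|_\infty\le1$, with strict inequality if $\alpha>0$, and $\overline{\varphi_0}=\overline{\varphi_Q}=\overline f/\gamma$.

**(A4)** $\varphi_Q$ is not an isothermal equilibrium. That is, there is no $\hat\xi\in H$ with $\hat\xi\in\partial h_\alpha(\varphi_Q)$ a.e. for which $\hat\mu:=-\Delta\varphi_Q+\hat\xi+F'(\varphi_Q)$ lies in $W$ and solves $-\Delta\hat\mu+\gamma\varphi_Q=f$.

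By (1.1), the mean of $\varphi$ tends to $\overline f/\gamma$ whatever the control is. The last condition in (A3) gives the target this mass and removes the transient.

The letters $C$ and $c$ denote positive constants that depend only on $\Omega$ and the data in (A1)–(A4). They never depend on $T,\nu,M,u$, or on the parameters $\sigma,L,\tau,\varepsilon$ introduced below.

We use the following result from [6, Thm. 2.5, Cor. 2.4 and Rem. 2.6].

**Theorem 1.** *For every $T>0$ and $u\in L^2(Q)$, the system (1.1)–(1.5), with (1.1) in variational form, has a solution with*
$$\varphi\in H^1(0,T;V)\cap L^\infty(0,T;W),\quad\mu\in L^\infty(0,T;V),\quad\xi\in L^\infty(0,T;H),$$
$$w\in H^2(0,T;H)\cap H^1(0,T;W).$$
*The components $\varphi$ and $w$ are unique.*

Set $\xi_Q:=0$ if $\alpha=0$ and $\xi_Q:=h_\alpha'(\varphi_Q)$ otherwise. In both cases $\xi_Q\in\partial h_\alpha(\varphi_Q)$. Define
$$g:=P\bigl(-\Delta\varphi_Q+\xi_Q+F'(\varphi_Q)\bigr)+\mathcal N(\gamma\varphi_Q-f).\tag{2.1}$$
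Then $g\in W\cap H_0$ and $\Delta g\in L^\infty(\Omega)$. The error $\psi:=\varphi-\varphi_Q$ satisfies $\overline\psi=0$ and $|\psi|\le2$.

We split $Pw=z+y$ into a part driven by the control and a part driven by the latent heat. With Neumann conditions, they solve
$$\partial_{tt}z-\Delta(\kappa_1\partial_tz+\kappa_2z)=Pu,\qquad z(0)=\partial_tz(0)=0,\tag{2.2}$$
$$\partial_{tt}y-\Delta(\kappa_1\partial_ty+\kappa_2y)=-\lambda\partial_t\psi,\qquad y(0)=Pw_0,\quad\partial_ty(0)=Pw_1.\tag{2.3}$$
Equation (1.1) says that $P\mu=\mathcal N(f-\gamma\varphi-\partial_t\varphi)$. Inserting this in (1.2) gives the *reduced equation*
$$\mathcal N\partial_t\psi-\Delta\psi+P(\xi-\xi_Q)+g+r=b\,\partial_tz,\tag{2.4}$$
where
$$r:=\gamma\mathcal N\psi+P\bigl(F'(\varphi)-F'(\varphi_Q)\bigr)-b\,\partial_ty.$$

For $\sigma\ge0$ we introduce
$$\omega(t):=e^{-\sigma(T-t)},\qquad\ell:=\int_0^T\omega,\qquad[\![v]\!]^2:=\int_0^T\omega(t)\|v(t)\|^2\,dt.$$
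Note that $\sigma\ell\le1$ and $[\![\psi]\!]^2\le C\ell$.

**Lemma 1.** *There is $\sigma_0\in(0,1/2]$ such that, for all $\sigma\in[0,\sigma_0]$,*
$$\|z(T)\|+\|\partial_tz(T)\|+[\![\partial_{tt}z]\!]+[\![\Delta\partial_tz]\!]+[\![\Delta z]\!]\le C[\![u]\!],\tag{2.5}$$
$$[\![\partial_ty]\!]+[\![\Delta y]\!]+[\![r]\!]\le C(1+[\![\psi]\!]).\tag{2.6}$$

*Proof.* Let $m$ be a positive Neumann eigenvalue of $-\Delta$, and let $\zeta''+m(\kappa_1\zeta'+\kappa_2\zeta)=G$. For a small $\theta>0$ that is independent of $m$, the quantity
$$\mathcal E:=\tfrac12\zeta'^2+\tfrac12\kappa_2m\zeta^2+\theta\bigl(\zeta\zeta'+\tfrac12\kappa_1m\zeta^2\bigr)$$
is comparable to $\zeta'^2+m\zeta^2$. It satisfies
$$\mathcal E'+(\kappa_1m-\theta)\zeta'^2+\theta\kappa_2m\zeta^2=G(\zeta'+\theta\zeta).$$
Hence $(m\mathcal E)'+c\,m^2(\zeta'^2+\zeta^2)\le CG^2$. We multiply by $\omega$ and integrate. If $\sigma_0$ is small, the term $\sigma\omega m\mathcal E$ is absorbed. Summing over the modes of $z$, and recovering $\partial_{tt}z$ from (2.2), we obtain (2.5).

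Next, put
$$Y(t):=\int_0^ty-\kappa_2^{-1}\bigl(\kappa_1Pw_0+\mathcal N(Pw_1+\lambda\psi(0))\bigr).$$
Then $\partial_{tt}Y-\Delta(\kappa_1\partial_tY+\kappa_2Y)=-\lambda\psi$. The same computation applies to $Y$, with the additional initial term $C(\|\nabla\partial_tY(0)\|^2+\|\Delta Y(0)\|^2)\le C$. This bounds $\partial_ty=\partial_{tt}Y$ and $\Delta y=\Delta\partial_tY$, and then also $r$. ∎

**Lemma 2.** *For all $\sigma\in[0,\sigma_0]$,*
$$[\![\Delta\psi]\!]^2+[\![\nabla\mathcal N\partial_t\psi]\!]^2\le C\bigl(1+\ell+[\![u]\!](1+[\![\psi]\!])\bigr).\tag{2.7}$$

It will be essential that the right-hand side is only linear in $[\![u]\!]$.

*Proof.* **First estimate.** We have $(\xi,-\Delta\varphi)\ge0$. For $\alpha=0$ this holds because $\Delta\varphi=0$ a.e. on $\{|\varphi|=1\}$. For $\alpha>0$ it follows by truncating $h'$, integrating by parts, and using dominated convergence. Testing (2.4) by $-\Delta\varphi$ therefore gives
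$$\frac12\frac d{dt}\|\varphi\|^2+\frac12\|\Delta\varphi\|^2\le C(1+\|r\|^2)-b(\Delta\partial_tz,\psi)-b\frac d{dt}(z,\Delta\varphi_Q).$$
We multiply by $\omega$ and integrate by parts in time. The derivative on the left contributes at most $C$, since $|\varphi|\le1$. The last term contributes at most $C(\|z(T)\|+\sigma\ell^{1/2}[\![z]\!])\le C[\![u]\!]$. Lemma 1 now yields the bound for $\Delta\psi$.

**Second estimate.** We test (2.4) by $\partial_t\psi$ and (2.3) by $(b/\lambda)\partial_ty$, and add. By the chain rule for convex functionals [5, Lemme 3.3],
$$\|\partial_t\psi\|_*^2+\frac d{dt}\mathcal G\le b(\partial_tz,\partial_t\psi),$$
where
$$\begin{aligned}\mathcal G:={}&\tfrac12\|\nabla\psi\|^2+\tfrac\gamma2\|\psi\|_*^2+\tfrac b{2\lambda}\bigl(\|\partial_ty\|^2+\kappa_2\|\nabla y\|^2\bigr)\\&+\int_\Omega(h_\alpha+F)(\varphi)+(g-\xi_Q-F'(\varphi_Q),\psi).\end{aligned}$$
We have $\mathcal G(0)\le C$ and
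$$-C\le\mathcal G\le C(1+\|\Delta\psi\|^2+\|\partial_ty\|^2+\|\Delta y\|^2).$$
Multiplication by $\omega$ and integration by parts give
$$[\![\nabla\mathcal N\partial_t\psi]\!]^2\le C+\sigma\int_0^T\omega\mathcal G+b(\partial_tz(T),\psi(T))-b\int_0^T\omega\,(\partial_{tt}z+\sigma\partial_tz,\psi).$$
The first estimate and Lemma 1 complete the proof. ∎

A bounded source need not give a bounded $\partial_{tt}z$. The following Zygmund-type estimate is a sufficient substitute.

**Lemma 3.** *Let $|u|\le M<\infty$. For every interval $I\subset[0,T]$ there are $p_0,p_1\in L^\infty(\Omega)$ such that*
$$|\partial_tz(x,t)-p_0(x)-t\,p_1(x)|\le CM|I|\quad\text{a.e. in }\Omega\times I.$$

*Proof.* The Neumann semigroup $S(t)=e^{t\kappa_1\Delta}$ is contractive on $L^\infty(\Omega)$. By the Gaussian bounds for its kernel and their time derivatives (see [15, Ch. 6]), together with the spectral gap,
$$\|S''(t)v\|_\infty\le Ct^{-2}\|v\|_\infty,\qquad\|S(t)Pv\|_\infty\le Ct^{-n/4}e^{-ct}\|v\|.$$
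The function $v:=\kappa_1\partial_tz+\kappa_2z$ satisfies
$$v(t)=\int_0^tS(t-s)G(s)\,ds,\qquad G:=\kappa_1Pu+\kappa_2\partial_tz.$$
Applying (2.5) with $\sigma=\sigma_0$ and arbitrary final times, we get $\|G(t)\|\le CM$. Since $n<4$, it follows that $|v|\le CM$. Solving the ordinary differential equation for $z$ gives $|z|+|\partial_tz|\le CM$, and hence $|G|\le CM$.

Let $t_0$ be the left endpoint of $I$. For $t\in I$ put
$$v^\flat(t):=\int_0^{(t_0-|I|)^+}S(t-s)G(s)\,ds.$$
Then $|v-v^\flat|\le CM|I|$ and $|\partial_{tt}v^\flat|\le CM/|I|$ on $I$. So $v$ differs by at most $CM|I|$ from the first-order Taylor polynomial of $v^\flat$ at $t_0$. Since also $|z-z(t_0)|\le CM|I|$ on $I$, the claim follows. ∎

## 3. A lower bound for the tracking error

We first give (A4) a quantitative form.

**Lemma 4.** *There are $\delta\in(0,1/2)$ and balls $B_1,B_2\subset\Omega$ of radius $\delta$ such that*
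$$\varphi_Q(x_1)\ge-1+2\delta,\qquad\varphi_Q(x_2)\le1-2\delta,\qquad g(x_1)-g(x_2)\ge\delta$$
*for all $x_i\in B_i$. If $\alpha>0$, we may also require $\|\varphi_Q\|_\infty\le1-2\delta$.*

*Proof.* The sets $\{\varphi_Q>-1\}$ and $\{\varphi_Q<1\}$ are nonempty, since $|\overline{\varphi_Q}|<1$. By continuity it suffices to show that
$$\sup_{\{\varphi_Q>-1\}}g>\inf_{\{\varphi_Q<1\}}g.$$
Otherwise, choose $g_0$ between these two numbers. Then $g_0-g$ vanishes where $|\varphi_Q|<1$, is nonnegative where $\varphi_Q=1$, and is nonpositive where $\varphi_Q=-1$. Thus $\hat\xi:=\xi_Q+g_0-g\in\partial h_\alpha(\varphi_Q)$. By (2.1), the corresponding $\hat\mu$ equals $\mathcal N(f-\gamma\varphi_Q)$ up to a constant. This contradicts (A4). ∎

The next lemma is one-dimensional. It limits how much a function can descend through a given range during a small set of times.

**Lemma 5.** *Let $Z\in C^1([0,T])$ and $\rho\in L^2(0,T)$, and suppose that $Z'\ge\rho$ a.e. outside a measurable set $A$. Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_N$ of length $\tau$, the last one possibly shorter. Let $\tilde I_k$ be the union of $I_k$ and its neighbors, and suppose that $Z'$ differs on $\tilde I_k$ by at most $o_k$ from an affine function. Then, for $R>0$ and $\eta(s):=(1+s^2/R^2)^{-1}$,*
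$$\int_0^T\eta(Z)(\rho-Z')\le C\Bigl(R+\frac{R|A|}\tau+(\tau+|A|)^{1/2}\|\rho\|_{L^2(0,T)}+\sum_k|A\cap I_k|\,o_k\Bigr),$$
*with an absolute constant $C$.*

*Proof.* Call $k$ *good* if $2\le k\le N-2$ and $|A\cap\tilde I_k|\le\tau/2$. There are at most $3+6|A|/\tau$ other indices, and their intervals have total length at most $3\tau+6|A|$. On every interval we have $|\int\eta(Z)Z'|\le\int_{\mathbb R}\eta=\pi R$. Hence these indices contribute no more than the first three terms on the right.

Let $k$ be good, and put $\rho_k:=(2/\tau)^{1/2}\|\rho\|_{L^2(\tilde I_k)}$. Each of the sets $I_{k\pm1}\setminus A$ has measure at least $\tau/2$, so it contains a point at which $Z'\ge\rho\ge-\rho_k$. Comparison with the affine function shows that $Z'\ge-\rho_k-2o_k$ between these two points, and in particular on $I_k$. The integrand is nonpositive outside $A$. Therefore
$$\int_{I_k}\eta(Z)(\rho-Z')\le\int_{A\cap I_k}(|\rho|+\rho_k+2o_k)\le3|A\cap I_k|^{1/2}\|\rho\|_{L^2(\tilde I_k)}+2|A\cap I_k|\,o_k.$$
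We sum over $k$ and use the Cauchy–Schwarz inequality. ∎

Write $\|v\|_{\rm av}:=T^{-1/2}\|v\|_{L^2}$ for functions on $\Omega\times(0,T)$ or on $\Omega^2\times(0,T)$, and set
$$E:=\|\psi\|_{\rm av}^2,\qquad\hat\psi:=\frac1T\int_0^T\psi(t)\,dt.$$
Let $s_0:=1$, and let $s_\alpha:=1-\delta$ for $\alpha>0$. The *excursion set* is $\mathcal A:=\mathcal A_1\cup\mathcal A_2$, where
$$\mathcal A_i:=\bigl\{(x,t)\in B_i\times(0,T):\ (-1)^i\varphi(x,t)\ge s_\alpha,\ \ |\hat\psi(x)|<\delta/2\bigr\}.$$
By Lemma 4,
$$|\psi|\ge\delta\quad\text{and}\quad|\psi-\hat\psi|\ge\delta/2\qquad\text{on }\mathcal A.\tag{3.1}$$
In particular, $\mathfrak a:=|\mathcal A|/T\le E/\delta^2$. Finally, for finite $L$ with $1\le L\le M$, put
$$\tau(L,M):=\max\{L^{-1/3},(L/M)^{1/2}\}\in(0,1].$$

**Theorem 2.** *There is $\varepsilon\in(0,1]$, depending only on the data, with the following property. Suppose that $1\le L\le M\le\infty$, $L<\infty$, and*
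$$T\ge L/\varepsilon,\qquad|u|\le M,\qquad\|u\|_{\rm av}\le L,\qquad E\le\varepsilon L^{-2/3}.\tag{3.2}$$
*Then*
$$\mathfrak a\ge c\,\frac{\tau(L,M)}L\qquad\text{and}\qquad\|P\partial_tw\|_{L^\infty(Q)}\ge\frac cE.\tag{3.3}$$

*Proof.* Write $\tau=\tau(L,M)$. We decrease $\varepsilon$ finitely many times in the course of the proof.

**Step 1: averaged bounds.** Lemmas 1 and 2 with $\sigma=0$ give
$$\|\partial_{tt}z\|_{\rm av}+\|\Delta\partial_tz\|_{\rm av}+\|\Delta z\|_{\rm av}\le CL,\qquad\|\psi\|_{\rm av}+\|r\|_{\rm av}+\|\partial_ty\|_{\rm av}\le C\varepsilon^{1/2},\tag{3.4}$$
$$\|\Delta\psi\|_{\rm av}^2+\|\mathcal N\partial_t\psi\|_{\rm av}^2\le C(1+LT^{-1/2}+LE^{1/2})\le CL^{2/3}.\tag{3.5}$$
Consequently,
$$\|\nabla\hat\psi\|^2\le\|\nabla\psi\|_{\rm av}^2\le E^{1/2}\|\Delta\psi\|_{\rm av}\le C\varepsilon^{1/2}.\tag{3.6}$$

**Step 2: pairs of points.** To eliminate the spatial mean of $\xi$ from (2.4), we take differences. Write $\mathsf Dv(x_1,x_2,t):=v(x_1,t)-v(x_2,t)$, and set
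$$Z:=b\,\mathsf Dz,\qquad\rho:=\mathsf D(\mathcal N\partial_t\psi-\Delta\psi+g+r)-\frac2\delta\bigl(|\psi(x_1,t)|+|\psi(x_2,t)|\bigr).$$
By (3.4) and (3.5), $\|\rho\|_{\rm av}\le CL^{1/3}$.

Fix nonnegative functions $\chi_i^0\in C_c^\infty(B_i)$ with integral one, and let
$$\chi_i:=\chi_i^0\,(1-2|\hat\psi|/\delta)^+,\qquad\chi(x_1,x_2):=\chi_1(x_1)\chi_2(x_2).$$
Then $0\le\chi_i\le C$, and $\|\nabla\chi_i\|\le C$ by (3.6). Since $\|\hat\psi\|\le\varepsilon^{1/2}$, we have $\int_{\Omega^2}\chi\ge1/2$ for small $\varepsilon$.

At almost every $(x,t)\notin\mathcal A_1$ with $\chi_1(x)>0$, we have $\varphi>-s_\alpha$, and therefore
$$\xi-\xi_Q\ge-\tfrac2\delta|\psi|.$$
Indeed, for $\alpha=0$ we have $\xi\ge0=\xi_Q$ there. For $\alpha>0$ we use that $h'$ is increasing and that $h''\le2/\delta$ on $[-1+\delta,1-\delta]$. In the same way, $\xi-\xi_Q\le\frac2\delta|\psi|$ outside $\mathcal A_2$ where $\chi_2>0$. Put
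$$A(x_1,x_2):=\{t:(x_1,t)\in\mathcal A_1\text{ or }(x_2,t)\in\mathcal A_2\}.$$
Then $\int_{\Omega^2}|A(x_1,x_2)|\le C\mathfrak aT$, and (2.4) yields
$$\partial_tZ\ge\rho\quad\text{a.e. where }\chi(x_1,x_2)>0\text{ and }t\notin A(x_1,x_2).\tag{3.7}$$

**Step 3: the drift has to be compensated.** Let $\eta$ be as in Lemma 5, with $R=k_0L$, and write
$$\langle v\rangle:=\frac1T\int_{\Omega^2}\int_0^T\chi\,\eta(Z)\,v.$$
Since $\eta(s)\ge1-s^2/R^2$, Lemma 4 and (3.4) give
$$\langle\mathsf Dg\rangle\ge\delta\bigl(\tfrac12-Ck_0^{-2}\bigr).$$
We fix $k_0\ge1$, depending only on the data, so that the right-hand side is at least $\delta/4$.

All other terms in $\langle\rho-\partial_tZ\rangle$ are small. First, $|\langle\partial_tZ\rangle|\le CR/T\le C\varepsilon$. The terms containing $r$ and $|\psi|$ are bounded by $C\varepsilon^{1/2}$. Integrating by parts in time and using $|\eta'|\le1/R$, we find
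$$|\langle\mathsf D\mathcal N\partial_t\psi\rangle|\le\frac CT+\frac CR\|\partial_tz\|_{\rm av}\|\psi\|_{\rm av}\le C\varepsilon^{1/2}.$$
Integrating by parts in $x_1$ and $x_2$ and using (3.6), we find
$$|\langle\mathsf D\Delta\psi\rangle|\le C\|\nabla\psi\|_{\rm av}\bigl(1+R^{-1}\|\nabla z\|_{\rm av}\bigr)\le C\varepsilon^{1/4}.$$
Hence, for small $\varepsilon$,
$$\langle\rho-\partial_tZ\rangle\ge\delta/8.\tag{3.8}$$

**Step 4: the size of the excursion set.** For almost every pair $(x_1,x_2)$, the function $Z(x_1,x_2,\cdot)$ belongs to $H^2(0,T)$. By (3.7), Lemma 5 applies to it whenever $\chi>0$. By Lemma 3, or by comparison with a constant, we may take
$$o_k=\min\bigl\{CM\tau,\ (3\tau)^{1/2}\|\partial_{tt}Z\|_{L^2(\tilde I_k)}\bigr\}.$$
Since $|A\cap I_k|\le\tau^{1/2}|A\cap I_k|^{1/2}$, this gives
$$\sum_k|A\cap I_k|\,o_k\le C\min\bigl\{M\tau|A|,\ \tau|A|^{1/2}\|\partial_{tt}Z\|_{L^2(0,T)}\bigr\}.$$
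Here and below, the entry containing $M$ is omitted if $M=\infty$. We multiply the inequality of Lemma 5 by $\chi/T$ and integrate over $\Omega^2$. In view of (3.8),
$$\frac\delta8\le C\Bigl(\frac LT+\Bigl(\frac1T+\mathfrak a\Bigr)^{1/2}L^{1/3}+\frac{L\mathfrak a}\tau+\min\{M\tau\mathfrak a,\ \tau L\mathfrak a^{1/2}\}\Bigr).$$
By (3.2), the first two terms are at most $C\varepsilon^{1/2}$ and can be absorbed.

Put $s:=L\mathfrak a/\tau$. If $\tau=(L/M)^{1/2}$, then $M\tau\mathfrak a=s$. If $\tau=L^{-1/3}$, then $\tau L\mathfrak a^{1/2}=s^{1/2}$. In both cases $s+s^{1/2}\ge c$, which proves the first inequality in (3.3).

**Step 5: the temperature.** By (3.7), only the times in $A(x_1,x_2)$ contribute positively to (3.8). Since $\partial_tz=P\partial_tw-\partial_ty$, we obtain
$$\frac\delta8\le C\mathfrak a^{1/2}\bigl(\|\rho\|_{\rm av}+\|\partial_ty\|_{\rm av}\bigr)+C\mathfrak a\,\|P\partial_tw\|_{L^\infty(Q)}.$$
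The first term is again at most $C\varepsilon^{1/2}$, and $\mathfrak a\le E/\delta^2$. This proves the second inequality. ∎

## 4. A feedback law with periodic thermal shocks

We now realize the strategy described in the introduction. The target may be unstable, so it has to be recovered after each shock and then stabilized, without exceeding the bounds on the control. Assumption (A4) is not needed in this section.

Let $0<\tau\le\sigma_0$ and $L\ge\tau^{-3}$, and introduce the delay $d:=\tau/L$. Let $p$ be the continuous $L$-periodic function that equals $1$ on $[0,\tau]$, vanishes on $[2\tau,L-\tau]$, and is affine on $[\tau,2\tau]$ and $[L-\tau,L]$. The shocks take place during $\mathcal S:=\{p>0\}$.

Let $\mathcal R:=(I-\tau\Delta)^{-1}$, with Neumann conditions, and put $\psi(s):=\psi(0)$ for $s<0$. The feedback law is
$$q(t):=\frac1{\tau d}\int_{t-2d}^{t-d}\mathcal R^2\psi(s)\,ds,\tag{4.1}$$
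$$\partial_tz=\frac{1-p}b\,(g-q)-\frac p\tau\,z,\qquad z(0)=0,\tag{4.2}$$
$$u:=\partial_{tt}z-\Delta(\kappa_1\partial_tz+\kappa_2z).\tag{4.3}$$
The control up to time $t+d$ depends only on the state up to time $t$. Thus Theorem 1, applied with the horizons $d,2d,3d,\dots$, defines the control and the state for all $t\ge0$. The function $z$ takes values in $W\cap H_0$, and $\partial_tz(0)=0$ because $p(0)=1$. So $z$ is indeed the solution of (2.2).

**Theorem 3.** *There are $\tau_0\in(0,\sigma_0]$ and $K_0\ge1$, depending only on the data, such that the following holds. If $0<\tau\le\tau_0$ and $L\ge\tau^{-3}$, then the law (4.1)–(4.3) satisfies $|u|\le K_0L/\tau^2$ a.e. Moreover, for every interval $I\subset[0,\infty)$ of length at most $L$,*
$$\int_I\|\varphi-\varphi_Q\|^2\le K_0\tau,\qquad\int_I\|u\|^2\le K_0L^3.$$

*Proof.* We use the weighted norms with $\sigma=1/L\le\sigma_0$ and an arbitrary final time $T$. Then
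$$\ell\le L,\qquad\int_{\mathcal S\cap(0,T)}\omega\le C\tau.\tag{4.4}$$
Set
$$\Psi:=\sup_{T>0}[\![\psi]\!],\qquad\Theta:=1+\tau^{-1/2}\Psi.$$
These numbers are finite because $|\psi|\le2$. We shall estimate everything in terms of $\Theta$ and then show that $\Theta\le C$.

The resolvent $\mathcal R$ is contractive for $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $\Delta\mathcal R=(\mathcal R-I)/\tau$. In particular,
$$|q|\le2\tau^{-1},\qquad|\Delta q|\le4\tau^{-2},\qquad|\partial_tq|\le\frac4{\tau d}=\frac{4L}{\tau^2}.\tag{4.5}$$

**First estimate.** For $v\in W\cap H_0$ let $\|v\|_X:=\|\Delta v\|+\tau\|\Delta v\|_\infty$. The embedding $W\subset L^\infty(\Omega)$ gives $\|\mathcal Rv\|_\infty\le C\tau^{-1}\|v\|$, and hence $\|\mathcal R^2v\|_X\le C\tau^{-1}\|v\|$ for $v\in H_0$. It follows that
$$\|q(t)\|_X\le\frac C{\tau^2d}\int_{t-2d}^{t-d}\|\psi\|.$$
Since $\int_0^Lp=2\tau$, we have $\exp(-\tau^{-1}\int_s^tp)\le Ce^{-2(t-s)/L}$. We solve (4.2) and apply Fubini's theorem and the Cauchy–Schwarz inequality:
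$$\|z(t)\|_X\le CL+C\tau^{-2}\int_{-2d}^te^{-2(t-s)/L}\|\psi(s)\|\,ds\le CL+C\tau^{-2}(d+L^{1/2}\Psi).$$
Because $\tau^{-3/2}\le L^{1/2}$, we conclude that
$$\|z(t)\|_\infty+\|\Delta z(t)\|+\tau\|\Delta z(t)\|_\infty\le CL\Theta\quad\text{for all }t\ge0.\tag{4.6}$$

**Second estimate.** Apply $\partial_t$ and $\Delta$ to (4.2) and insert the results in (4.3). Using $|p'|\le1/\tau$ and (4.5), we find
$$|u|\le C\bigl(\tau^{-2}+|\partial_tq|+|\Delta z|\bigr)+C\,\mathbf 1_{\mathcal S}\bigl(\tau^{-2}|z|+\tau^{-1}|\Delta z|\bigr).$$
By (4.4)–(4.6) and $\tau^{-3}\le L$, this implies
$$|u|\le CL\Theta/\tau^2,\qquad[\![u]\!]^2\le C\bigl(L^3\Theta^2+[\![\partial_tq]\!]^2\bigr).\tag{4.7}$$

Put $D:=[\![\nabla\mathcal N\partial_t\psi]\!]$. Expansion in eigenfunctions shows that $\|\mathcal R^2v\|\le\tau^{-1/2}\|v\|_*$ on $H_0$. Therefore
$$\|\partial_tq(t)\|\le\frac1{\tau^{3/2}d}\int_{t-2d}^{t-d}\|\partial_t\psi\|_*.$$
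The weight $\omega$ changes by a bounded factor on intervals of length $2d$, so $[\![\partial_tq]\!]^2\le C\tau^{-3}D^2\le CLD^2$. On the other hand, Lemma 2 gives $D^2\le C(L+\Theta[\![u]\!])$. We insert both bounds in (4.7) and use Young's inequality to obtain
$$[\![u]\!]\le CL^{3/2}\Theta,\qquad D^2\le CL^{3/2}\Theta^2.\tag{4.8}$$

The error caused by the delay is $e:=q-\tau^{-1}\mathcal R^2\psi$. It satisfies $\|e(t)\|_*\le\tau^{-1}\int_{t-2d}^t\|\partial_t\psi\|_*$, and thus
$$\int_0^T\omega\|e\|_*^2\le C\,\frac{d^2}{\tau^2}\,D^2\le CL^{-1/2}\Theta^2\le C\tau\Theta^2.\tag{4.9}$$

**Third estimate.** Outside $\mathcal S$ we have $b\,\partial_tz=g-q$. Testing (2.4) by $\psi$ and using the monotonicity of $\partial h_\alpha$, we find
$$\frac12\frac d{dt}\|\psi\|_*^2+\|\nabla\psi\|^2+\frac1\tau\|\mathcal R\psi\|^2\le\|r\|\,\|\psi\|+\|e\|_*\|\nabla\psi\|.$$
For every $m\ge0$ we have $\frac m2+\tau^{-1}(1+\tau m)^{-2}\ge\frac1{4\tau}$. Hence
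$$\frac12\frac d{dt}\|\psi\|_*^2+\frac1{4\tau}\|\psi\|^2\le\|r\|\,\|\psi\|+\frac12\|e\|_*^2\quad\text{a.e. outside }\mathcal S.$$

We multiply by $\omega$ and integrate over the components of $[0,T]\setminus\mathcal S$. The derivative term contributes at most $C$ in total. Indeed, $\|\psi\|_*\le C$, $\sigma\ell\le1$, and the values of $\omega$ at the left endpoints of the components have a bounded geometric sum.

During the shocks we use only $|\psi|\le2$ and (4.4), which give $\tau^{-1}\int_{\mathcal S\cap(0,T)}\omega\|\psi\|^2\le C$. Together with (2.6) and (4.9), this yields
$$\tau^{-1}[\![\psi]\!]^2\le C(1+\Psi^2+\tau\Theta^2)\le C(1+\tau\Theta^2).$$
Taking the supremum over $T$, we get $\Theta^2\le C(1+\tau\Theta^2)$. Hence $\Theta\le C$ if $\tau_0$ is small enough.

The pointwise bound now follows from (4.7). For the integral bounds, let $T$ be the right endpoint of $I$. Then $\omega\ge e^{-1}$ on $I$, and we use $\Psi^2\le\tau\Theta^2$ and (4.8). ∎

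## 5. The scaling law and the structure of optimal states

A direct check of the table in Section 1 shows that
$$1\le L_*\le M,\qquad\tau_*=\tau(L_*,M),\qquad j=\frac{\tau_*}{L_*},\qquad\nu L_*^2\le j,\tag{5.1}$$
with equality in the last relation unless $L_*=M$. In particular, $L_*^{-4/3}\le j\le L_*^{-1}$.

**Theorem 4.** *Assume (A1)–(A4). There is $K_1\ge1$, depending only on the data, such that*
$$\frac j{K_1}\le\inf_{u\in\mathcal U_{\rm ad}}\mathcal J_T(u)\le K_1\,j$$
*for all $\nu\in[0,1]$ and $M\in[1,\infty]$ with $(\nu,M)\ne(0,\infty)$, and all $T\ge K_1L_*$.*

*Proof.* **Upper bound.** Let $L:=\tau_0^2L_*/K_0$. If $L<\tau_0^{-3}$, then $j\ge L_*^{-4/3}\ge c$, and the control $u=0$ suffices. Otherwise, put
$$\tau:=\max\{L^{-1/3},\tau_0\tau_*\}.$$
Then $\tau\le\tau_0$, $\tau\le C\tau_*$, and $L\ge\tau^{-3}$. The control from Theorem 3 is admissible, since
$$K_0L/\tau^2\le L_*/\tau_*^2\le M.$$
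As $T\ge L$, we can cover $[0,T]$ by at most $2T/L$ intervals of length $L$. By (5.1),
$$\mathcal J_T(u)\le C(\tau/L+\nu L^2)\le Cj.$$

**Lower bound.** For later use, let $\Lambda\ge1$ be arbitrary, and let $u\in\mathcal U_{\rm ad}$ satisfy $\mathcal J_T(u)\le\Lambda j$. Put $k:=\max\{2\Lambda,|\Omega|\}^{1/2}$. Then $\|u\|_{\rm av}\le kL_*$. This follows from $|u|\le M$ if $L_*=M$, and from $\nu L_*^2=j$ otherwise.

We apply Theorem 2 with $(kL_*,kM)$ in place of $(L,M)$. If
$$T\ge kL_*/\varepsilon\qquad\text{and}\qquad E\le\varepsilon(kL_*)^{-2/3},\tag{5.2}$$
it gives
$$\mathfrak a\ge c\,k^{-4/3}j,\qquad\|P\partial_tw\|_{L^\infty(Q)}\ge\frac c{2\Lambda j}.\tag{5.3}$$

Now take $\Lambda=1$ and $K_1\ge k/\varepsilon$. If the second condition in (5.2) holds, then $E\ge\delta^2\mathfrak a\ge cj$. If it fails, then $E\ge cL_*^{-2/3}\ge cj$, as $\varepsilon$ is now a fixed constant. So every admissible control satisfies either $\mathcal J_T(u)>j$ or $\mathcal J_T(u)\ge E/2\ge cj$. ∎

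The next theorem applies in particular to every minimizer of (P$_T$), by taking $\Lambda=K_1$.

**Theorem 5.** *Assume (A1)–(A4), and let $\Lambda\ge1$. There is $K_2\ge K_1$, depending only on $\Lambda$ and the data, such that the following holds. If $j\le1/K_2$, $T\ge K_2L_*$, and $u\in\mathcal U_{\rm ad}$ satisfies $\mathcal J_T(u)\le\Lambda j$, then:*

*(i) For every time-independent $v\in H$,*
$$\frac1T\int_0^T\|\varphi(t)-v\|^2\,dt\ge\frac j{K_2}.$$

*(ii) The temperature satisfies*
$$\bigl\|\partial_tw-\overline{\partial_tw}\bigr\|_{L^\infty(Q)}\ge\frac1{K_2\,j}.$$

*(iii) If $\alpha=0$, then, with $\delta$ from Lemma 4,*
$$\frac j{K_2}\le\frac1T\,\bigl|\{(x,t)\in Q:\ |\varphi|=1,\ |\varphi-\varphi_Q|\ge\delta\}\bigr|\le K_2\,j.$$

*Proof.* Since $j\le1/L_*$, we have
$$E\le2\Lambda j\le2\Lambda j^{1/3}L_*^{-2/3}.$$
Thus (5.2) holds if $K_2$ is large, and (5.3) follows. This already gives (ii).

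The left-hand side in (i) is smallest for $v=\varphi_Q+\hat\psi$. For this choice it is at least $\delta^2\mathfrak a/4$ by (3.1), which proves (i).

If $\alpha=0$, the set in (iii) contains $\mathcal A$. By Chebyshev's inequality, its measure is at most $TE/\delta^2$. This proves (iii). ∎

**Remark 1.** The lower bound in (i) does not decay as $T\to\infty$. Hence, for fixed $\nu$ and $M$ with $j$ small, the integral turnpike property fails with respect to every steady profile. By (iii), optimal double obstacle states reach a pure phase even when the initial datum equals the target and is strictly separated from $\pm1$.

**Remark 2.** The hypotheses $\kappa_2>0$ and $T\gtrsim L_*$ cannot be dropped. Let $\|\varphi_Q\|_\infty<1$ and $(\varphi_0,w_0,w_1)=(\varphi_Q,0,g/b)$. The control (1.6) then produces $\varphi=\varphi_Q$ and $w=tg/b$. For $\kappa_2=0$ and large $M$, it costs at most $C\nu$ on every horizon. For $\kappa_2>0$ and $1\le T\le\theta L_*$ with $\theta$ small, it is admissible and costs at most $C\nu T^2\le C\theta^2j$.

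**Remark 3.** The constants depend on $\alpha$ only through $\delta$ and upper bounds for $\|\xi_Q\|_\infty$ and $\|\Delta g\|_\infty$. Suppose that $\|\varphi_Q\|_\infty<1$ and that (A4) holds for $\alpha=0$. Since $g$ is affine in $\alpha$, Theorems 4 and 5 then hold uniformly for $\alpha$ in some interval $[0,\alpha_0]$. Thus the law is uniform in the deep quench limit used in [8].

**Remark 4.** Our results determine orders of magnitude. They do not identify sharp constants, and they do not show that exact minimizers are periodic in time.

## References

[1] A. P. Aguiar, J. P. Hespanha, P. V. Kokotović, Performance limitations in reference tracking and path following for nonlinear systems, *Automatica* 44 (2008).

[2] B. Azmi, M. Fritz, S. S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn–Hilliard equations, arXiv:2411.04018.

[3] A. Azouani, E. S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm, *Evol. Equ. Control Theory* 3 (2014).

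[4] V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn–Hilliard type system for phase separation, arXiv:1606.09230.

[5] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] P. Colli, G. Gilardi, A. Signori, J. Sprekels, On a Cahn–Hilliard system with source term and thermal memory, arXiv:2207.08491.

[7] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn–Hilliard system with source term, arXiv:2303.00488.

[8] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn–Hilliard system in two dimensions with source term and double obstacle potential, arXiv:2303.13266.

[9] P. Colli, D. Manini, Sliding mode control for a generalization of the Caginalp phase-field system, arXiv:1911.01481.

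[10] E. G. Gilbert, Optimal periodic control: a general theory of necessary conditions, *SIAM J. Control Optim.* 15 (1977).

[11] A. E. Green, P. M. Naghdi, A re-examination of the basic postulates of thermomechanics, *Proc. Roy. Soc. London A* 432 (1991).

[12] A. Halanay, L. Pandolfi, Lack of controllability of thermal systems with memory, arXiv:1304.1386.

[13] H. Kwakernaak, R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, *IEEE Trans. Automat. Control* 17 (1972).

[14] S. Müller, Singular perturbations as a selection criterion for periodic minimizing sequences, *Calc. Var. Partial Differential Equations* 1 (1993).

[15] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.

[16] D. Pighin, The turnpike property in semilinear control, arXiv:2004.03269.

[17] A. Porretta, E. Zuazua, Long time versus steady state optimal control, *SIAM J. Control Optim.* 51 (2013).

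[18] E. Trélat, C. Zhang, Integral and measure-turnpike properties for infinite-dimensional optimal control systems, arXiv:1705.02762.

[19] E. Trélat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
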